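\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Separation Certificates Are Two-Sided:\\
Flips Cost at Most a Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The separation certificate of Khanbayov and Kurban bounds from above the
total variation distance $d$ between two nested truncation samplers. It is
exact only if the samplers never exchange the roles of narrower and wider.
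Otherwise the known general bound allows it to be too large by a factor of
$2T-1$ over $T$ tokens. We prove that the certificate always lies between
$d$ and $2d-d^2$. The bound holds at every horizon, needs no nesting, and is
sharp at every $d$. The same function settles a coupling problem. One shared
Gumbel seed makes every pair of truncation rules disagree with probability
at most $2d-d^2$, and no online coupling guarantees less, although offline
couplings achieve $2d/(1+d)$. For arbitrary samplers, such as two
temperatures or two models, we determine the largest possible certificate up
to absolute constants. It is
$\min\{1,\,nd,\,d\sqrt{n\log(e+1/(d\sqrt n))}\}$ when at most $n\ge1$ steps
reweight tokens, however many other steps truncate. Taking $n=T$ gives the
optimal modulus between adapted and ordinary total variation. Applied to
published estimates, our bound puts three matched pairs of samplers at
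distance at least $0.91$, where the earlier bound gives less than $0.0005$.
\end{abstract}

\section{Introduction}

A truncation sampler discards part of a language model's next-token
distribution and renormalizes the rest. \citet{kk2026} noticed that most
such samplers keep an initial segment of the sorted vocabulary, so that
their retained sets are nested. They couple two samplers maximally at each
token and call the probability of a disagreement within $T$ tokens the
\emph{separation certificate} $\Sep_T$. Their main theorem states that the
sequence-level total variation distance satisfies $\TV_T\le\Sep_T$, with
equality iff no trajectory in the common support \emph{flips}, that is,
has one sampler strictly narrower at one step and strictly wider at another.

That theorem leaves two questions open. The first is what the certificate
means when flips occur. This is the usual situation in a fair comparison:
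two of their three matched pairs flip on more than $99\%$ of trajectories.
The best converse we know of that covers these pairs is the inequality
$\Sep_T\le(2T-1)\TV_T$ of \citet{ahp2025}. At $T=1024$ it cannot exclude
that samplers with certificate $0.99$ are at distance $0.0005$. The second
question is what remains true for samplers that are not nested, or that
do not share a temperature.

Both answers come from comparing two stepwise products. The probability
that the token-level coupling survives is a sum of products of minima. By
Cauchy--Schwarz it is bounded below in terms of $\TV_T$ whenever the
corresponding sum of products of maxima is bounded above. For truncation
rules the second sum, taken over the common support, is at most one. The
horizon therefore drops out, and nesting is never used. A dependence on
length returns only through steps that change the relative weights of the
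tokens both samplers keep, and a martingale argument gives its exact order.

\paragraph{Contributions.} (1) For any two truncation rules, nested or not,
$\TV_T\le\Sep_T\le2\TV_T-\TV_T^2$. Every value in this range occurs, and a
coupling that uses no extra model calls attains the lower end
(Theorem~\ref{thm:main}). The grid certificate has a similar converse
(Corollary~\ref{cor:grid}). (2) The function $2d-d^2$ is the optimal
guarantee for coupling a family of truncation rules online, at every $d$
(Theorem~\ref{thm:online}). (3) We identify exactly which one-step
differences preserve this bound (Proposition~\ref{prop:threshold}), and we
give matching upper and lower bounds for arbitrary samplers
(Theorem~\ref{thm:general}).

\section{Truncation Rules and Reweighting Steps}

Fix a finite vocabulary, a prompt and a horizon $T$. A \emph{context} is a
string $v$ of length $|v|<T$. A \emph{sampler} $A$ assigns a next-token
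distribution $A(\cdot\mid v)$ to each context. We write
$A(y)=\prod_tA(y_t\mid y_{<t})$ for the probability that its output $Y^A$
begins with $y$. Generations that end early are padded with a fixed token.
For two samplers, put
$w(y)=\prod_t\min\{A(y_t\mid y_{<t}),B(y_t\mid y_{<t})\}$ and
\[
\TV_t(A,B)=1-\sum_{|y|=t}\min\{A(y),B(y)\},\qquad
\Sep_T(A,B)=1-\sum_{|y|=T}w(y).
\]
Thus $\Sep_T$ is the probability that the token-by-token maximal coupling
diverges. Logarithms are natural.

\begin{definition}[Truncation rule]
Fix a base sampler $p$. A \emph{truncation rule} $A$ chooses at each context
a nonempty subset $S_A(v)$ of the support of $p(\cdot\mid v)$, and samples
from $p(\cdot\mid v)$ conditioned on $S_A(v)$. It is a \emph{prefix rule} if
$S_A(v)$ is always an initial segment of the tokens in order of decreasing
probability, with a fixed order for ties.
\end{definition}

For prefix rules, $\Sep_T$ is the certificate of \citet{kk2026}. General
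truncation rules also include locally typical sampling \citep{meister2023}
and grammar masks, which their theorem does not cover. Truncation rules
that are compared with each other always share the same $p$.

\begin{definition}[Reweighting]
For arbitrary samplers $A,B$, let
\[
\mu(v)=\sum_{x:\;A(x\mid v)B(x\mid v)>0}\max\{A(x\mid v),B(x\mid v)\}.
\]
A context is \emph{reweighting} if $\mu(v)>1$. We write $N(A,B)$ for the
largest number of reweighting contexts among the proper prefixes of one
string of length $T$.
\end{definition}

Always $N\le T$. Two truncation rules are proportional on the tokens that
both retain. Hence $\mu(v)$ is the mass that one of them gives to those
tokens, and $N=0$. Two distinct distributions of full support have $\mu>1$.

\section{Two-Sided Separation Theory}

Section~\ref{sec:pair} compares the certificate with the true distance for
truncation rules. Section~\ref{sec:online} couples all such rules at once,
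and Section~\ref{sec:general} treats arbitrary samplers.
Appendix~\ref{app:proofs} contains every proof.

\subsection{Truncation gives a converse at every horizon}
\label{sec:pair}

Let $\G$ be a finite family of truncation rules, and let
$I(v)=\bigcap_{A\in\G}S_A(v)$. The \emph{common walk} $W$ samples from
$p(\cdot\mid v)$ conditioned on $I(v)$, or from $p(\cdot\mid v)$ itself if
$I(v)$ is empty. Along a trajectory $Y\sim W$, each rule keeps a running
product
\[
\alpha^A_t=\prod_{s\le t}a_A(Y_{<s}),\qquad
a_A(v)=\frac{p(I(v)\mid v)}{p(S_A(v)\mid v)}.
\]
The \emph{clock coupling} draws one uniform $U\in(0,1)$, independent of $Y$
and shared by all rules. Rule $A$ emits $Y_t$ as long as $U\le\alpha^A_t$.
At the first step where this fails, it draws from $p$ conditioned on
$S_A\setminus I$ at the current context. It then continues under its own
law with fresh randomness.

\begin{lemma}[Common walk]
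\label{lem:walk}
For every $t\le T$:
\emph{(i)} $\sum_{|y|=t}\min_{A\in\G}A(y)=\Ex_W[\min_{A\in\G}\alpha^A_t]$;
\emph{(ii)} the clock coupling has the correct marginals, and all rules
agree through step $t$ with exactly this probability.
\end{lemma}

The walk is needed only while some rule still follows it. The model is
therefore evaluated only at prefixes of the outputs.

\begin{theorem}[Two-sided certificate]
\label{thm:main}
Let $A,B$ be truncation rules, let $\G=\{A,B\}$, and put $d=\TV_T(A,B)$.

\emph{(i)} The clock coupling diverges with probability exactly
$d=1-\Ex_W[\min\{\alpha^A_T,\alpha^B_T\}]$. For every outcome $f$ with
values in $[0,1]$, the difference $D=f(Y^A)-f(Y^B)$ satisfies
$|\Ex D|\le d$ and $\operatorname{Var}D\le d$.

\emph{(ii)} The certificate satisfies
\begin{equation}
d\le\Sep_T\le2d-d^2,\qquad\text{equivalently}\qquad
1-\sqrt{1-\Sep_T}\le d\le\Sep_T.
\label{eq:main}
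\end{equation}
The same holds for any two samplers with $N(A,B)=0$.

\emph{(iii)} Whenever $0\le d<1$ and $d\le s\le2d-d^2$, some pair of prefix
rules has $\TV_2=d$ and $\Sep_2=s$.
\end{theorem}

Part (ii) is the main point. However many flips occur, the certificate
overstates the distance by at most a factor of two, and by at most $1/4$ in
absolute terms. Part (iii) shows that a single flip already produces the
worst case. Part (i) removes the loss from the paired estimator.

The earlier equality condition is a special case. For prefix rules one of
$a_A(v),a_B(v)$ equals $1$, so $1-\Sep_T=\Ex_W[\alpha^A_T\alpha^B_T]$ and
\[
\Sep_T-d=\Ex_W\big[\min\{\alpha^A_T,\alpha^B_T\}\,
(1-\max\{\alpha^A_T,\alpha^B_T\})\big].
\]
The integrand is positive exactly on the trajectories that flip.

For a family of prefix rules, the grid certificate $\Sep_T(\G)$ of
\citet{kk2026} is the certificate between the rules that retain
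$\bigcap_AS_A$ and $\bigcup_AS_A$. We compare it with
$d(\G)=1-\sum_{|y|=T}\min_AA(y)$, the smallest probability under any
coupling that the outputs are not all equal.

\begin{corollary}[A converse for a grid]
\label{cor:grid}
Let $\G$ be a finite family of prefix rules. Suppose that $m$ fixed members
include a widest member at every context. Then
$d(\G)\le\Sep_T(\G)\le1-(1-d(\G))^m$. For every $m$, the upper bound is
attained at every value of $d(\G)$ in $[0,1)$.
\end{corollary}

\subsection{How well can one seed couple every pair?}
\label{sec:online}

The clock coupling depends on which rules are being compared. In a sweep it
is cheaper to decode each rule once and reuse its output in every pair. The
standard method is a \emph{shared Gumbel seed}. Take independent standard
exponentials $E_{t,x}$. At a context $v$ of length $t-1$, rule $A$ emits the
token $x\in S_A(v)$ that minimizes $E_{t,x}/p(x\mid v)$.

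Call a coupling of a family \emph{online} if, for every $t$, any two members
that retain the same sets at all contexts of length less than $t$ almost
surely emit the same first $t$ tokens. This only forbids a token to depend
on a rule's later truncations. An online coupling may know the whole family
and use unlimited computation.

\begin{theorem}[Optimal online coupling]
\label{thm:online}
\emph{(i)} The shared Gumbel seed is online. For all truncation rules $A,B$
and all $t\le T$, it satisfies
\[
\Prob(Y^A_{\le t}\ne Y^B_{\le t})\le2\,\TV_t(A,B)-\TV_t(A,B)^2.
\]
\emph{(ii)} For every $d\in(0,1)$ and $\varepsilon>0$ there are a horizon
$T$, a two-token base model and a finite family of prefix rules, all
pairwise within $\TV_T\le d$, such that every online coupling has a pair
with $\Prob(Y^A\ne Y^B)\ge2d-d^2-\varepsilon$.
\end{theorem}

Without the online requirement, any finite family can be coupled so that
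each pair at distance $d$ disagrees with probability at most $2d/(1+d)$
\citep[Theorem 2]{as2019}. That is strictly less than $2d-d^2$ on $(0,1)$.
At $d=0.9$, for example, an offline coupling guarantees agreement with
probability $1/19$, while the best online guarantee is $1/100$.

\subsection{From truncation to arbitrary samplers}
\label{sec:general}

The condition $\mu\le1$ describes exactly the steps that can be combined
with truncation without losing \eqref{eq:main}.

\begin{proposition}[The threshold is exact]
\label{prop:threshold}
Let $P,Q$ be next-token distributions with $\mu>1$. Over a large enough
vocabulary, there are samplers with $T=3$ that draw their first tokens from
$P$ and $Q$, then act as prefix rules of a common base, and satisfy
$\Sep_3>2\TV_3-\TV_3^2$.
\end{proposition}

It remains to find the cost of many such steps. For an integer $n\ge1$ and
$d\in(0,1]$, set
\[
\Psi(n,d)=\min\Big\{1,\;nd,\;
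d\sqrt{n\log\big(e+\tfrac1{d\sqrt n}\big)}\Big\}.
\]

\begin{theorem}[The cost of reweighting]
\label{thm:general}
\emph{(i)} At any horizon $T$, any two samplers with $N(A,B)\le n$ and
$\TV_T\le d$ satisfy $\Sep_T\le7\,\Psi(n,d)$.
\emph{(ii)} For every $n$ and $d$ there are two-token samplers with $T=n$,
$\TV_T\le d$ and $\Sep_T\ge\Psi(n,d)/500$.
\end{theorem}

For example, two samplers may truncate differently throughout a long
reasoning chain and use different temperatures on an answer of $n$ tokens.
Only $n$ then enters the bound.

With $n=T$, the theorem applies to any two processes on a finite alphabet.
The factor $2T-1$ of \citet{ahp2025} is the best Lipschitz constant, but
part (i) shows that a loss linear in $T$ requires $d$ to be exponentially
small in $T$. Their bound guarantees $\Sep_T\to0$ when $d=o(1/T)$. Ours
guarantees it when $d=o(1/\sqrt T)$, and by part (ii) no weaker condition on
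$d$ suffices.

\section{What This Means for Measured Certificates}

Theorem~\ref{thm:main}(ii) turns a published certificate into a lower bound
with no further decoding. The function $s\mapsto1-\sqrt{1-s}$ is convex, so
the bound also holds between averages over prompts. Table~\ref{tab:numbers}
applies it to estimates reported by \citet{kk2026}. On these rows the
earlier lower bound $\Sep_T/(2T-1)$ is below $0.0015$.

\begin{table}[h]
\centering
\caption{\textbf{The large certificates reflect large distances.} The last
column is $1-\sqrt{1-\Sep_T}$, rounded down. It inherits the sampling and
rounding error of the reported certificate.}
\label{tab:numbers}
\small
\begin{tabular}{@{}llrcc@{}}
\toprule
Model and task & Pair & $T$ & Reported $\Sep_T$ & $\TV_T$ at least\\
\midrule
Qwen3-1.7B, GSM8K & min-$p$ vs top-$p$ & 256 & 0.722 & 0.47\\
Qwen3-1.7B, GSM8K & min-$p$ vs top-$p$ & 1024 & 0.945 & 0.76\\
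Qwen3-8B, MATH-500 & min-$p$ vs top-$p$, matched & 1024 & 0.993 & 0.91\\
Qwen3-8B, MATH-500 & top-$n\sigma$ vs top-$p$, matched & 1024 & 0.994 & 0.92\\
Qwen3-8B, MATH-500 & $\eta$ vs top-$p$, matched & 1024 & 0.998 & 0.95\\
\bottomrule
\end{tabular}
\end{table}

The large certificates of the matched pairs are therefore not an artifact
of flips. For each of these pairs, some $[0,1]$-valued outcome differs in
mean by about $0.9$ or more. A small bound on their accuracy gap would have
to use properties of the accuracy metric.

\section{Related Work}

\paragraph{Separation certificates.} We build directly on \citet{kk2026}.
The certificate, its grid version, the no-flip criterion and the walk under
the narrower rule are theirs. They also note that shared Gumbel noise
realizes their coupling for nested rules, and they express $\TV_T$ as an
expectation under either sampler. For prefix rules, the formula in
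Theorem~\ref{thm:main}(i) is that expression after a change of measure.
\citet{price2026} estimate $\TV_T$ for general autoregressive models. Our
question is how this distance compares with the certificate.

\paragraph{Adapted total variation.} Up to normalization, $\Sep_T$ is the
adapted total variation of \citet{ep2024}, by Lemma 3.2 of \citet{ahp2025}.
The first of these papers compares it with total variation using a constant
exponential in $T$, and the second obtains $2T-1$. \citet{bz2025} prove the
Pinsker inequality $\Sep_T\le\sqrt{T\,\mathrm{KL}/2}$. Relative entropy is
not controlled by $\TV_T$, and it is infinite in both directions for rules
that flip. Our proof of Theorem~\ref{thm:general}(i) borrows their use of
Cauchy--Schwarz over time, with entropy replaced by a convex function tuned
to $d$. For product measures, \citet{kontorovich2024} bounds total variation
below through the $\ell_2$ norm of the marginal distances, which gives
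$\Sep_T=O(\sqrt T\,\TV_T)$. Theorem~\ref{thm:general}(ii) shows that
dependence forces an extra logarithmic factor. The proof of
\eqref{eq:main} adapts the usual proof of Le Cam's inequality to stepwise
minima and maxima. The telescoping of Hellinger affinities in
Appendix~\ref{app:proofs} is a discrete form of the method of
\citet{kls1986}.

\paragraph{Coupling.} \citet{vollering2016} proves that any two processes
have a coupling attaining $\TV_t$ at every $t$, and block verification uses
cumulative likelihood ratios to improve on token-level coupling
\citep{sun2024}. The clock coupling is an explicit form of such a coupling
for truncation rules, and we do not claim that its existence is new. The
offline bound $2d/(1+d)$ and its optimality are studied by
\citet{bavarian2020} and \citet{as2019}. Shared Gumbel noise is used for
speculative decoding by \citet{daliri2024} and for model evaluation by
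\citet{benz2025}. Our online lower bound starts from the family of uniform
distributions with one symbol deleted \citep[Proposition 6]{as2019}. We
realize that family approximately with prefix rules and repeat it over time.

\section{Limitations and Conclusion}

\paragraph{Limitations.} The sharpness results use constructed models and
context-dependent rules, so a particular deployed pair may have a smaller
gap. The constants in Theorem~\ref{thm:general} are not optimized. The clock
coupling improves the variance bound from $\Sep_T$ to $\TV_T$, but it need
not reduce the variance of every outcome. We ran no new decoding
experiments.

\paragraph{Conclusion.} For truncation rules, the separation certificate
determines the sequence-level distance within a factor of two at every
length. This needs neither nesting nor the absence of flips. A longer
generation can make the comparison worse only through steps that reweight
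tokens, and Theorem~\ref{thm:general} gives the order of that loss.

\appendix
\section{Proofs}
\label{app:proofs}

\paragraph{Lemma~\ref{lem:walk}(i).}
Let $|y|=t$. If $y_s\in I(y_{<s})$ for every $s\le t$, then
$A(y)=W(y)\alpha^A_t(y)$ for every $A\in\G$. Otherwise take $s$ with
$y_s\notin I(y_{<s})$, so that $\min_AA(y)=0$. If $I(y_{<s})$ is nonempty
then $W(y)=0$, and if it is empty then every $\alpha^A_t(y)$ is zero. In all
cases $\min_AA(y)=W(y)\min_A\alpha^A_t(y)$. Sum over $y$. $\square$

\paragraph{Lemma~\ref{lem:walk}(ii).}
A rule can leave the walk at $v$ only if $a_A(v)<1$, so its draw from
$S_A(v)\setminus I(v)$ is defined. The output of $A$ shows whether it has
left, because leaving produces its first token outside $I$. Condition on
its first $t-1$ tokens being a string $v$ on which it has not left. Then
$Y_{<t}=v$, and $U$ is uniform on $(0,\alpha^A_{t-1})$ and independent of
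$Y_t$. With probability $a_A(v)$ the rule stays, and its token has law
$p(\cdot\mid v)$ conditioned on $I(v)$. Otherwise its token has law
$p(\cdot\mid v)$ conditioned on $S_A(v)\setminus I(v)$. This mixture is
$A(\cdot\mid v)$. After leaving, the law is correct by construction.

All rules agree through step $t$ when $U\le\min_A\alpha^A_t$. By (i), this
event has probability $\sum_{|y|=t}\min_AA(y)$, and no coupling can make
them all agree with larger probability. $\square$

\paragraph{Theorem~\ref{thm:main}(i).}
Apply Lemma~\ref{lem:walk} to $\{A,B\}$, and use
$D^2\le|D|\le\ind{Y^A\ne Y^B}$. $\square$

\paragraph{Theorem~\ref{thm:main}(ii).}
Assume only that $N(A,B)=0$. Since $w(y)\le\min\{A(y),B(y)\}$, we have
$d\le\Sep_T$. Let $C$ be the set of strings of length $T$ with
$A(y)B(y)>0$, and put
$\bar w(y)=\prod_t\max\{A(y_t\mid y_{<t}),B(y_t\mid y_{<t})\}$. Then
$w(y)\bar w(y)=A(y)B(y)$. Sum $\bar w$ over $C$ one token at a time,
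starting from the last. Each summation contributes a factor $\mu(v)\le1$,
so $\sum_C\bar w\le1$. By Cauchy--Schwarz,
\[
(1-d)^2\le\Big(\sum_{y\in C}\sqrt{A(y)B(y)}\Big)^2
\le\Big(\sum_{y\in C}w(y)\Big)\Big(\sum_{y\in C}\bar w(y)\Big)
\le1-\Sep_T.\qquad\square
\]

\paragraph{Theorem~\ref{thm:main}(iii).}
Fix $r_1,r_2\in(0,1]$. At step $i$, let the base model give its top token
probability $r_i$, and spread any remaining mass over tokens of smaller
probability. Let $A$ be greedy at step $1$ and untruncated at step $2$. Let
$B$ do the reverse. The common support is the greedy string $y$ alone, and
\begin{equation}
A(y)=r_2,\qquad B(y)=r_1,\qquad w(y)=r_1r_2.
\label{eq:cross}
\end{equation}
Take $r_1=1-d$ and $r_2=(1-s)/(1-d)$. The assumption on $s$ says that
$r_1\le r_2\le1$. Hence $\TV_2=d$ and $\Sep_2=s$. $\square$

\paragraph{Corollary~\ref{cor:grid}.}
By nesting, the union of the retained sets is the set of a widest member.
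Therefore $1-\Sep_T(\G)=\Ex_W\prod_t\min_Aa_A(Y_{<t})$. The minimum is
always attained by one of the given members $A_1,\dots,A_m$, and all factors
lie in $[0,1]$. It follows that
\[
\big(\min_A\alpha^A_T\big)^m\le\prod_{i=1}^m\alpha^{A_i}_T
\le\prod_t\min_Aa_A(Y_{<t})\le\min_A\alpha^A_T.
\]
Take expectations, and use Lemma~\ref{lem:walk}(i) and Jensen's inequality.
For equality, take $T=m$ and a base model whose top token always has
probability $r$. Let $\G=\{A_1,\dots,A_m\}$, where $A_i$ is untruncated at
step $i$ and greedy elsewhere, and add the greedy rule to $\G$. Then
$d(\G)=1-r$ and $\Sep_T(\G)=1-r^m$. $\square$

\paragraph{Theorem~\ref{thm:online}(i).}
The exponential race gives the correct marginals, and the coupling is online
by induction on $t$. Use the common walk of $\{A,B\}$. At a shared context
$v$, both rules emit $x$ iff $x\in I(v)$ and $x$ wins the race over
$S_A(v)\cup S_B(v)$. This has probability $W(x\mid v)j(v)$, where
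$j(v)=p(I(v)\mid v)/p(S_A(v)\cup S_B(v)\mid v)$. Let $z,z_A,z_B$ be the base
masses of $I$, $S_A\setminus I$ and $S_B\setminus I$. Then
\[
j(v)=\frac z{z+z_A+z_B}\ge\frac{z^2}{(z+z_A)(z+z_B)}=a_A(v)a_B(v).
\]
The noise is independent across steps, so Lemma~\ref{lem:walk}(i) gives
\[
\Prob(Y^A_{\le t}=Y^B_{\le t})=\Ex_W\prod_{s\le t}j(Y_{<s})
\ge\Ex_W[\alpha^A_t\alpha^B_t]
\ge\big(\Ex_W\min\{\alpha^A_t,\alpha^B_t\}\big)^2=(1-\TV_t)^2.\quad\square
\]

\paragraph{Theorem~\ref{thm:online}(ii).}
\emph{The family.} Choose $\kappa>0$ with $e^{-\kappa}>1-d$ and
$e^{-2\kappa}<(1-d)^2+\varepsilon$. For a large integer $n$, put
$K=\lfloor\kappa n\rfloor$, $\eta=n^{-3}$ and $q=(1-\eta)^{n-1}$. Choose $L$
with $q^L\le n^{-2}$. At every context the base model emits $1$ with
probability $\eta$, and $0$ otherwise. The horizon consists of $K$ blocks.
Each block has $L$ rounds, and each round has $n$ positions, colored
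$1,\dots,n$.

For $u\in\{1,\dots,n\}^K$, define a prefix rule $A_u$ as follows. In block
$k$, it retains only $0$ at positions of color $u_k$, and also after a $1$
has appeared in that block. Elsewhere it retains both tokens. Under $A_u$
the blocks are independent. Block $k$ is \emph{blank}, meaning all zeros,
with probability $q^L$. Otherwise it contains a single $1$, whose color is
not $u_k$.

\emph{All pairs are close.} A given position of an allowed color in round
$r$ receives the $1$ with probability at least $\eta q^r$. Any two rules
share at least $n-2$ allowed colors in a block. Since
$1-q\le(n-1)\eta\le n^{-2}$, the overlap $\sum\min$ of their laws on that
block is at least
\[
(n-2)\eta\sum_{r=1}^Lq^r=\frac{(n-2)\eta\,q(1-q^L)}{1-q}
\ge\frac{n-2}{n-1}\,(1-n^{-2})^2.
\]
The overlap of product laws is at least the product of the overlaps. The
$K$th power of the right side tends to $e^{-\kappa}$. For large $n$, all
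pairs therefore have $\TV_T\le d$.

\emph{Online couplings often disagree.} Fix an online coupling. Let $c_k(u)$
be the color of the $1$ in block $k$ of $Y^{A_u}$, or $\bot$ if the block is
blank. Almost surely, for all $u$ and $k$, we have $c_k(u)\ne u_k$, and
$c_k(u)$ depends on $u$ only through $u_1,\dots,u_k$. Fix such a realization
of the coupling, and draw $u,u'$ independently and uniformly.

Given $u_{<k}$ and $u'_{<k}$, the variables $c_k(u)$ and $c_k(u')$ are
independent. Each takes any given color with probability at most $1-1/n$. A
nonnegative vector with sum at most $1$ and largest entry $s\le1-1/n$ has
squared Euclidean norm at most
\[
\rho=(1-1/n)^2+n^{-2}.
\]
Indeed, the squared norm is at most $s^2+(1-s)^2\le\rho$ if $s\ge1/2$, and
at most $s<1/2\le\rho$ otherwise. By Cauchy--Schwarz, the conditional
probability that $c_k(u)=c_k(u')\ne\bot$ is at most $\rho$. This event thus
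holds for all $k$ with probability at most $\rho^K$. Now average over the
coupling and add the probability that $Y^{A_u}$ has a blank block:
\[
\Ex_{u,u'}\,\Prob(Y^{A_u}=Y^{A_{u'}})\le\rho^K+Kn^{-2}.
\]
The right side tends to $e^{-2\kappa}$. For large $n$, some pair therefore
agrees with probability less than $(1-d)^2+\varepsilon$. $\square$

\paragraph{Proposition~\ref{prop:threshold}.}
For each $x$ with $P(x)Q(x)>0$, put $m_x=\max\{P(x),Q(x)\}$. Choose $c>0$
such that $cm_x\le\min\{P(x),Q(x)\}$ for all these $x$. After such a first
token, append the two steps of \eqref{eq:cross} with $r_2=cm_x/P(x)$ and
$r_1=cm_x/Q(x)$. After any other first token, let both samplers be greedy.
The common support has one string $y_x$ for each such $x$, with
\[
A(y_x)=B(y_x)=cm_x,\qquad
w(y_x)=\min\{P(x),Q(x)\}\,\frac{c^2m_x^2}{P(x)Q(x)}=c^2m_x.
\]
Hence $1-\Sep_3=c^2\mu<c^2\mu^2=(1-\TV_3)^2$. $\square$

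\paragraph{Theorem~\ref{thm:general}(i).}
Let $\delta(v)$ be the total variation distance between $A(\cdot\mid v)$ and
$B(\cdot\mid v)$. Then $w(v)\delta(v)=w(v)-\sum_xw(vx)$. Telescoping gives
\begin{equation}
\Sep_T=\sum_vw(v)\delta(v),\qquad\sum_{v\succeq z}w(v)\delta(v)\le w(z),
\label{eq:tele}
\end{equation}
where $v$ ranges over contexts, and $v\succeq z$ means that $v$ equals or
extends $z$.

\emph{Step 1: contexts that do not reweight contribute at most $2d$.} Put
$h(v)=\sqrt{A(v)B(v)}$ and $b(v)=\sum_x\sqrt{A(x\mid v)B(x\mid v)}\le1$.
The same telescoping gives
\[
\sum_vh(v)(1-b(v))=1-\sum_{|y|=T}h(y)\le d,
\]
and every term on the left is nonnegative. If $\mu(v)\le1$, Cauchy--Schwarz
gives $b(v)^2\le(1-\delta(v))\mu(v)\le1-\delta(v)$. Thus
$\delta(v)\le2(1-b(v))$. Since $w\le h$, the claim follows.

\emph{Step 2: a martingale controls the other contexts.} Draw $Y$ from the
mixture of sequence laws $R=(A+B)/2$, and put
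\[
M_t=\frac{A(Y_{\le t})-B(Y_{\le t})}{A(Y_{\le t})+B(Y_{\le t})},\qquad
\Delta_t=M_t-M_{t-1}.
\]
This is a martingale with $M_0=0$ and $\Ex|M_T|=\TV_T\le d$. Hence
$\Ex|M_\sigma|\le d$ for every stopping time $\sigma\le T$. If $|v|=t-1$ and
$A(v)B(v)>0$, then
\begin{align}
R(v)\,\Ex\big[|\Delta_t|\;\big|\;Y_{<t}=v\big]
&=\sum_x\frac{|A(vx)B(v)-B(vx)A(v)|}{A(v)+B(v)}\notag\\
&=\frac{2A(v)B(v)}{A(v)+B(v)}\,\delta(v)\;\ge\;w(v)\delta(v).
\label{eq:incr}
\end{align}
Contexts with $A(v)B(v)=0$ have $w(v)=0$ and contribute nothing.

Let $J_t$ indicate that $Y_{<t}$ is reweighting, so that $\sum_tJ_t\le n$.
Let $\sigma_k$ be the $k$th time with $J_t=1$, or $\infty$ if there is none.
Since $J_t$ is determined by $Y_{<t}$, both $\sigma_k\wedge T$ and
$(\sigma_k-1)\wedge T$ are stopping times. Summing over $k\le n$ gives
\begin{equation}
\Ex\sum_tJ_t|M_t|\le nd,\qquad\Ex\sum_tJ_t|M_{t-1}|\le nd.
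\label{eq:stop}
\end{equation}
With Step 1 and \eqref{eq:incr}, this proves $\Sep_T\le2d+2nd\le4nd$.

\emph{Step 3: stop when the martingale becomes large.} Put
$\lambda=n^{-1/2}$. Let $\tau$ be the first time with $|M_t|>\lambda$, or
$\infty$ if there is none. Apply \eqref{eq:tele} and $w(z)\le R(z)$ to each
string $z$ at which this first crossing occurs. The contexts at or after a
crossing then contribute at most $\Prob(\tau\le T)\le d/\lambda$.

By \eqref{eq:incr}, the remaining reweighting contexts contribute at most
$\Ex\sum_tJ_t|\Delta_t|\ind{t\le\tau}$. On $\{\tau\le T\}$ we have
$|\Delta_\tau|\le2|M_\tau|$, so the term $t=\tau$ contributes at most $2d$.

\emph{Step 4: the increments before the crossing.} Define the $C^1$ convex
function $\phi$ by $\phi(0)=\phi'(0)=0$ and
$\phi''(x)=\ind{|x|\le\lambda}/(|x|+d)$ almost everywhere. It satisfies
$\phi(x)\le|x|\log(1+\lambda/d)$. The quantities
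$\Gamma_t=\phi(M_t)-\phi(M_{t-1})-\phi'(M_{t-1})\Delta_t$ are nonnegative,
and the martingale property gives
\[
\Ex\sum_t\Gamma_t=\Ex\,\phi(M_T)\le d\log(1+\lambda/d).
\]
Put $V_t=\frac23|M_{t-1}|+\frac13|M_t|+d$. For $t<\tau$, both $M_{t-1}$ and
$M_t$ lie in $[-\lambda,\lambda]$. Taylor's formula, followed by Jensen's
inequality for the density $2(1-s)$ on $[0,1]$, yields
\[
\Gamma_t\ge\Delta_t^2\int_0^1
\frac{(1-s)\,\mathrm ds}{(1-s)|M_{t-1}|+s|M_t|+d}\ge\frac{\Delta_t^2}{2V_t}.
\]
By \eqref{eq:stop}, $\Ex\sum_tJ_tV_t\le2nd$. Cauchy--Schwarz now gives
\[
\Ex\sum_tJ_t|\Delta_t|\ind{t<\tau}
\le\Big(2\,\Ex\sum_tJ_tV_t\Big)^{1/2}\Big(\Ex\sum_t\Gamma_t\Big)^{1/2}
\le2d\sqrt{n\log(1+\lambda/d)}.
\]
Adding Steps 1, 3 and 4, we obtain
\[
\Sep_T\le4d+d\sqrt n+2d\sqrt{n\log\big(1+\tfrac1{d\sqrt n}\big)}
\le7d\sqrt{n\log\big(e+\tfrac1{d\sqrt n}\big)}.
\]
Together with $\Sep_T\le\min\{1,4nd\}$, this proves the claim. $\square$

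\paragraph{Theorem~\ref{thm:general}(ii).}
Put $x=d\sqrt n$ and $x_0=1/(16e^2)$. Suppose first that $x\le x_0$, and set
\[
\ell=\min\Big\{n,\;\tfrac12\log\tfrac1{16x}\Big\}\in[1,n],\qquad
\theta=\sqrt{\ell/n}\in(0,1].
\]

\emph{The samplers.} Let $\xi_1,\dots,\xi_n$ be independent fair signs.
Define $X_0=0$, $X_1=d\xi_1$ and $X_t=X_{t-1}(1+\theta\xi_t)$ for $t\ge2$.
The path length
\[
H_t=\sum_{s\le t}|X_s-X_{s-1}|=d+\theta\sum_{1\le s<t}|X_s|
\]
is determined by $\xi_{<t}$. Therefore
$M_t=\sum_{s\le t}(X_s-X_{s-1})\ind{H_s\le1/4}$ is a martingale. It follows
$X$ and freezes just before its path length would exceed $1/4$. Its total
path length $\Lambda=\sum_t|M_t-M_{t-1}|$ is at most $1/4$, so
$|M_t|\le1/4$. Since $d\le1/4$, we have $M_1=X_1$. Since $\theta\le1$, we
have $\xi_1M_n\ge0$. Hence $\Ex|M_n|=\Ex[\xi_1M_n]=d$.

Define laws on $\{-1,1\}^n$ by $A(\xi)=2^{-n}(1+M_n)$ and
$B(\xi)=2^{-n}(1-M_n)$. Their total variation distance is $\Ex|M_n|=d$.

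\emph{The certificate.} The two probabilities of the token $\xi_t$ given
$\xi_{<t}$ are $\frac12(1\pm M_t)/(1\pm M_{t-1})$. The smaller one is at
most $\frac12(1-\frac45|M_t-M_{t-1}|)$. Using $\Lambda\le1/4$, we get
\[
\Sep_n\ge1-\Ex\,e^{-4\Lambda/5}\ge\tfrac12\Ex\Lambda.
\]
Let $\bar H=\Ex H_n=d+\theta d(n-1)$. Since $\theta dn=x\sqrt\ell\ge d$ and
$\theta\le1$, we have $x\sqrt\ell\le\bar H\le2x\sqrt\ell$. Also
$\Ex X_s^2=d^2(1+\theta^2)^{s-1}\le d^2e^\ell$, so Minkowski's inequality
gives $\Ex H_n^2\le\bar H^2e^\ell$. The choice of $\ell$ ensures that
$\bar He^\ell\le2xe^{2\ell}\le1/8$. Finally,
$\Lambda\ge H_n\ind{H_n\le1/4}\ge H_n-4H_n^2$. Thus
$\Ex\Lambda\ge\bar H(1-4\bar He^\ell)\ge\bar H/2$, and
\begin{equation}
\Sep_n\ge x\sqrt\ell/4.
\label{eq:lower}
\end{equation}
For $z=1/(16x)\ge e^2$ we have $z^3\ge e+16z=e+1/x$. So
$\ell\ge\frac16\min\{n,\log(e+1/x)\}$, and \eqref{eq:lower} gives
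$\Sep_n\ge\Psi(n,d)/(4\sqrt6)$.

If $x>x_0$, use the same construction with $x_0/\sqrt n<d$ in place of $d$.
Then \eqref{eq:lower} gives $\Sep_n\ge x_0/4>1/500\ge\Psi(n,d)/500$.
$\square$

\end{document}
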